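# A Product Law for Estimating Task Distance in Cross-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) left open whether their representation-based task distance can be estimated without training the model. We determine how much such an estimator can save. Consider any representation class, any class of task-specific functions, and any bounded loss on $K$ labels. An estimator that reads $n$ source examples and $n_0$ independent target examples yields a pre-training procedure that uses $O(nn_0\log K)$ source examples. A second reduction, **S**core-**G**uided **L**abel **T**ilting (SGLT), is efficient. It attains the estimated target risk from $O(nn_0\log K)$ source examples, $O(n_0^2\log K)$ target examples, and $\mathrm{poly}(n_0,K)$ calls to the estimator. These sample bounds are optimal up to constants. For linear representations, we give a training-free estimator that is valid for all source weights at once. The reduction also lowers the sample overhead of agnostic learning from refutation from cubic to quadratic, which is optimal.

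## 1 Introduction

Before annotating a source corpus and training on it, one would like to know whether it will help the target task. Many transferability scores have been proposed for this purpose (Tran et al., 2019; Alvarez-Melis & Fusi, 2020; Nguyen et al., 2020; He et al., 2021). Chen et al. (2022) identified a natural quantity to predict: the excess target risk of a representation that is optimal for the weighted source tasks. This *task distance* appears in their generalization bound, and their algorithm minimizes an empirical version of it during training. They list estimating it without training as an open problem.

The distance is a single number, whereas a representation may have millions of parameters. One might therefore expect estimation to be arbitrarily cheaper than training. We show that the saving is limited by the number of target labels. If pre-training requires $N$ source examples, every estimator that reads $n$ source and $n_0$ target examples satisfies the *product law*
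$$n\cdot n_0\log K\gtrsim N .$$
The law holds for each representation class separately, even if the estimator is only required to work on noiseless tasks. An analogous law holds for scores that merely rank two sources.

The saving in computation is limited as well. SGLT uses a risk estimator as a black box and builds a predictor that attains the estimated risk. The number of calls depends on neither the size of the model nor the amount of source data. This applies to the risk of any transfer pipeline, including one that optimizes the weights and fine-tunes.

Within these limits, training-free estimation is possible. For linear representations in dimension $d$, we estimate the target risk of every weighting when the product of the per-task sample sizes is about $d$. If the tasks are annotated on the *same* inputs, the product law no longer applies. The distance of an unrestricted representation class can then be estimated from the labels alone.

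Several lines of work are close to ours. Vadhan (2017) and Kothari & Livni (2018) showed that distinguishing structured binary labels from noise implies learning. They use the hybrid argument of Yao (1982) followed by boosting, and the Kothari–Livni bound is cubic in the refuter's sample size. We obtain the optimal quadratic bound, treat general losses and label sets, and separate the source cost from the target cost. Dicker (2014) and Kong & Valiant (2018) estimate the optimal risk of isotropic linear regression from about $\sqrt d$ examples. We use their inner-product statistics, and we show that no problem with a fixed label set has a larger gap between estimation and learning.

Our statistical reduction adapts the argument of Babai & Kimmel (1997) for simultaneous-message protocols. Improving a probabilistic model with a distinguisher is also a known idea (Vadhan & Zheng, 2012; Alvarez-Melis et al., 2022; Cao & Vempala, 2025), as is deducing loss guarantees from indistinguishability (Gopalan et al., 2023).

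## 2 SGLT: Score-Guided Label Tilting

### 2.1 Preliminaries

There are source tasks $\mathcal D_1,\dots,\mathcal D_T$ and a target task $\mathcal D_0$ on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K\ge2$. The target input law is $P$, and the loss $\ell$ is nonnegative. For each distribution $p$ on $\mathcal Y$, we assume access to a prediction $a(p)$ that minimizes $\mathbb E_{Y\sim p}\ell(\cdot,Y)$ and satisfies $\ell(a(p),y)\le1$ for all $y$.

Given a representation class $\Phi$ and a class $\mathcal F$ of task-specific functions, let
$$\mathcal L_t(g)=\mathbb E_{\mathcal D_t}\ell(g(X),Y),\qquad \mathcal L_t^\star(\phi)=\inf_{f\in\mathcal F}\mathcal L_t(f\circ\phi),\qquad \mathrm{opt}=\inf_{\phi\in\Phi}\mathcal L_0^\star(\phi).$$
Fix weights $\omega$ in the probability simplex. Let $\Phi_\gamma$ consist of the representations that minimize $\sum_t\omega_t\mathcal L_t^\star$ to within $\gamma$, and assume $\Phi_0\neq\emptyset$. The *transfer risk* and the *task distance* are
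$$R_\gamma=\sup_{\phi\in\Phi_\gamma}\mathcal L_0^\star(\phi),\qquad \mathrm{dist}_\gamma=R_\gamma-\mathrm{opt}.$$
The distance of Chen et al. is $\mathrm{dist}_0$. Since $\mathrm{opt}$ does not depend on the sources, both quantities rank sources and weights identically.

The function $\mathrm{dist}_0$ is discontinuous in the source distributions, so we allow a tolerance $\gamma$, as in the weak modulus of Hanneke & Kpotufe (2024). Under the $(\rho,C_\rho)$-transferability assumption of Chen et al., $\mathrm{dist}_\gamma\le\mathrm{dist}_0+C_\rho\gamma^{1/\rho}$.

A *score* is a real-valued function $\mathsf A(S,S_0)$. The *pilot sample* $S$ contains $n$ source examples in total, together with any random seed. The sample $S_0$ contains $n_0$ i.i.d. target examples and is independent of $S$.

**Definition 1 (Estimator).** A score is an $(\varepsilon,\gamma)$-estimator of the task distance on a family of problems if, on each of them, it lies in $[\mathrm{dist}_0-\varepsilon,\ \mathrm{dist}_\gamma+\varepsilon]$ with probability at least $9/10$. Estimators of the transfer risk are defined in the same way.

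A *label model* $h$ assigns a distribution $h(\cdot|x)$ on $\mathcal Y$ to each input. Write $g_h(x)=a(h(\cdot|x))$. The Bayes risk of the task $P\times h$ is $B(h)=\mathbb E_{P\times h}\,\ell(g_h(X),Y)$.

**Definition 2 (Sound score).** For a given $P$ and a given law of $S$, a score is $\varepsilon$-sound if, for every label model $h$ and $S_0\sim(P\times h)^{n_0}$,
$$\mathbb P\big(\mathsf A(S,S_0)<B(h)-\varepsilon\big)\le 1/10 .$$

No predictor beats the Bayes risk. Hence a score is sound whenever it estimates the risk of some transfer pipeline for all target label laws. All proofs are in Appendix A.

### 2.2 Derivation of SGLT

Let $m=\max\{n_0,\lceil2/\varepsilon^2\rceil\}$, and let the score ignore any surplus examples. Suppose we hold a label model $h$. On a sample $z=((x_j,y_j))_{j\le m}$, raise an *alarm* if the score promises a risk well below that of the current predictor:
$$W_h(S,z)=1+\mathbf 1\Big\{\frac1m\sum_{j=1}^m\ell(g_h(x_j),y_j)>\mathsf A(S,z)+2\varepsilon\Big\}.\tag{1}$$
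If the labels are drawn from $h$, then $g_h$ is Bayes optimal, and soundness makes the alarm rare. If the labels are real and $g_h$ falls short of the promise, the alarm is frequent. Thus the alarm distinguishes real labels from synthetic ones.

To turn this into a prediction at a new input $x$, place $(x,y)$ in a random slot of the sample. Put real labels before it and synthetic labels after it. Then increase the probability of those labels $y$ that make the alarm more likely.

> **Algorithm 1: SGLT**
>
> **Input:** a score $\mathsf A$, an accuracy $\varepsilon$, and source and target examples.
>
> Let $h_0$ be uniform and $N=\lceil100\,m\log K\rceil$. For $t=0,\dots,N-1$:
>
> 1. Draw a fresh pilot sample $S$, fresh target examples $z_j=(x_j,y_j)$ for $j\le m$, and a uniform index $i\in[m]$.
> 2. For $b\le m$ and $j>i$, independently draw $\tilde y_j^b\sim h_t(\cdot|x_j)$, and set $\tilde z_j^b=(x_j,\tilde y_j^b)$.
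> 3. Define
> $$\widehat M(x,y)=\frac1m\sum_{b=1}^mW_{h_t}\big(S,z_{<i},(x,y),\tilde z^b_{>i}\big),\qquad h_{t+1}(y|x)=\frac{h_t(y|x)\widehat M(x,y)}{\sum_{y'}h_t(y'|x)\widehat M(x,y')}.$$
>
> **Return** the predictor $\hat g\in\{g_{h_0},\dots,g_{h_N}\}$ with the least loss on $m\lceil\log(40(N+1))\rceil$ fresh target examples.

The usual hybrid argument gives an advantage of order $1/m$, so boosting takes about $m^2$ rounds. Here the logarithms of the updates telescope over the slots. Each round gains order $1/m$ in cross-entropy, and $O(m\log K)$ rounds suffice.

## 3 Theoretical Guarantees

### 3.1 The Product Law

The first theorem concerns sample sizes only. It does not require soundness, and it outputs a member of $\Phi$.

**Theorem 1 (Estimation implies pre-training).** Let $\mathcal T$ be any known family of targets with a common known input law $P$. Suppose $\mathsf A$ is an $(\varepsilon,\gamma)$-estimator of the task distance, or of the transfer risk, for the unknown sources and every target in $\mathcal T$. Then from
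$$n\,\big\lceil50\big(n_0\log K+\log(20/\delta)\big)\big\rceil$$
source examples and no target labels, one can find $\hat\phi\in\Phi$ such that, with probability at least $1-\delta$,
$$\mathcal L_0^\star(\hat\phi)-\mathrm{opt}\le\mathrm{dist}_\gamma+2\varepsilon\qquad\text{simultaneously for all }\mathcal D_0\in\mathcal T .$$

Many scores only aim to rank sources. Let $\mathcal S$ be a known finite family of weighted source problems that differ only in their conditional label laws. An *$\varepsilon$-comparator* reads independent pilot samples from any two members of $\mathcal S$, together with $n_0$ target examples. With probability at least $9/10$, it selects one whose $\mathrm{dist}_0$ is within $\varepsilon$ of the smaller of the two.

**Theorem 2 (Ranking implies training).** Given an $\varepsilon$-comparator and $n_0\lceil50(2n\log K+\log(20/\delta))\rceil$ target examples, one can find, with probability at least $1-\delta$, a member of $\mathcal S$ whose distance is within $2\varepsilon$ of the minimum over $\mathcal S$.

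The bound does not depend on $|\mathcal S|$. Suppose $\mathcal S$ is rich enough that every target of interest is within distance $\varepsilon$ of some member. An optimal representation of the selected member then has excess target risk at most $3\varepsilon$. It has been trained from scratch on $O(nn_0\log K)$ examples.

### 3.2 Performance Guarantees for SGLT

**Theorem 3 (A sound score can be attained).** Let $\mathsf A$ be $\varepsilon$-sound. Let $v$ be any number such that $\mathbb P(\mathsf A(S,S_0)\le v)\ge9/10$ on the true target. Without knowing $v$ or $P$, SGLT returns $\hat g$ with
$$\mathcal L_0(\hat g)\le v+4\varepsilon$$
with probability at least $9/10$. It uses

- $O(nm\log K)$ source examples and $O(m^2\log K)$ target examples;
- $O(Km^4\log^2K)$ calls to $\mathsf A$ for training and $O(Km^2\log K)$ calls per prediction;
- $\mathrm{poly}(m,K)$ further arithmetic operations and evaluations of $a$ and $\ell$.

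Conversely, any learner gives a sound score by reporting its loss on $2/\varepsilon^2$ held-out examples. Certifying a risk and attaining it are therefore polynomially equivalent.

The proof uses only independent copies of $S$, so $S$ may also contain unlabeled data or a pre-trained checkpoint. In particular, the theorem covers sound forecasts of the risk after fine-tuning. For the task distance it gives the following.

**Corollary 1.** Fix the input laws.

(a) If $\mathsf A$ is an $(\varepsilon,\gamma)$-estimator of the transfer risk for all target label laws, then SGLT achieves $\mathcal L_0(\hat g)-\mathrm{opt}\le\mathrm{dist}_\gamma+5\varepsilon$ with probability at least $9/10$.

(b) Suppose $\Phi$ contains a constant map and $\mathcal F$ contains all constant functions. An $(\varepsilon,\gamma)$-estimator of the task distance for all source and target label laws gives the same conclusion with $15\varepsilon$ and $m=O(n_0+K/\varepsilon^2)$.

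Taking the source equal to the target gives an improper agnostic learner for $\mathcal F\circ\Phi$. For polynomially many labels, a polynomial-time estimator of this kind can thus exist only for classes that are learnable in polynomial time.

A different alarm sharpens the reduction of Kothari & Livni (2018). Let $\mathcal C$ be a class of $\pm1$-valued functions, and fix the input law. An *$\varepsilon$-refuter* accepts with probability at least $9/10$ when $\mathbb E[Yc(X)]\ge\varepsilon$ for some $c\in\mathcal C$. It accepts with probability at most $1/10$ when the labels are independent uniform signs.

**Corollary 2.** An $\varepsilon$-refuter with $m\ge5/\varepsilon^2$ examples yields an agnostic learner for $\mathcal C$ with excess error $5\varepsilon$, using $O(m^2)$ examples and $\mathrm{poly}(m)$ calls. The order $m^2$ is optimal.

### 3.3 A Training-Free Estimator

Let $\mathcal Y=\{\pm1\}$ and $\ell(\hat y,y)=(\hat y-y)^2/4$, and let $\mathcal F$ consist of the linear functions on $\mathbb R^r$. We consider two models.

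- **Linear.** Every task has $\mathbb E XX^\top=I_d$, and $\Phi$ consists of the linear maps $\mathbb R^d\to\mathbb R^r$. Set $\theta_t=\mathbb E_{\mathcal D_t}[YX]$.
- **Unrestricted.** Every task has input law $P$, and $\Phi$ consists of all square-integrable maps into $\mathbb R^r$. Set $\theta_t=\mathbb E_{\mathcal D_t}[Y|X=\cdot\,]\in L^2(P)$.

The label laws are arbitrary, and no shared representation is assumed. Let $G_{st}=\langle\theta_s,\theta_t\rangle$. For $1\le s,t\le T$, put
$$\Gamma_{st}=\sqrt{\omega_s\omega_t}\,G_{st},\qquad b_t=\sqrt{\omega_t}\,G_{0t}.$$
Let $\lambda$ be the positive part of the $(r+1)$-st largest eigenvalue of $\Gamma$, with $\lambda=0$ if $r\ge T$. Let $\psi_\lambda$ equal $0$ below $\lambda+\gamma/2$, equal $1$ above $\lambda+\gamma$, and be linear in between. Set $\xi_\lambda(x)=\psi_\lambda(x)/x$, with $\xi_\lambda(0)=0$, and define
$$\widetilde R=\tfrac14\big(1-b^\top\xi_\lambda(\Gamma)\,b\big),\qquad \widetilde{\mathrm{dist}}=\tfrac14\big(G_{00}-b^\top\xi_\lambda(\Gamma)\,b\big).\tag{2}$$
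The estimator substitutes estimates of the entries $G_{st}$ into (2).

**Theorem 4 (Estimation without training).** Let $\varepsilon,\gamma\in(0,1]$, $\eta=\varepsilon\gamma^2$, and $\Lambda=\log(2T)$. There is an absolute constant $C$ such that, in each case below, with probability at least $9/10$ the estimates lie in the intervals of Definition 1 for all $\omega$ and all $r\ge1$ simultaneously.

(a) In the linear model with $\bar n$ examples per source, the transfer risk is estimated when
$$\min\{\bar n,n_0\}\ge C\Lambda/\eta^2\quad\text{and}\quad \bar n\cdot\min\{\bar n,n_0\}\ge Cd\Lambda^2/\eta^2 .$$
If also $n_0^2\ge Cd\Lambda^2/\eta^2$, then so is the task distance.

(b) In the unrestricted model, both quantities are estimated from $C\Lambda/\eta^2$ common inputs. Each input is annotated twice for every task, with annotations conditionally independent given the input.

By (a), about $\sqrt d$ examples per task suffice to choose the weights, although training can require order $d$. In (b), the estimator never looks at the inputs, while no finite sample size suffices for training uniformly over $P$. The independence of the source and target samples is therefore essential to the product law.

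### 3.4 Optimality

**Theorem 5 (The reductions are tight).** Let $\varepsilon=\gamma=1/100$, $K=2^k$, and $n_0\ge C$, where $c,C>0$ denote absolute constants. In each case below, there are classes and input laws admitting an $(\varepsilon,\gamma)$-estimator of the transfer risk for all label laws, with sample sizes $(n,n_0)$. Suppose a learner uses $N_1$ source and $N_0$ target examples and always achieves risk $R_\gamma+5\varepsilon$ with probability at least $9/10$.

(a) For every $n\ge kn_0$, the classes can be chosen to force $N_1+kN_0\ge c\,nn_0\log K$.

(b) For every $n$, the classes can be chosen to force $N_0\ge c\,n_0^2\log K$, whatever $N_1$ is.

Take $n$ to be at least a large constant multiple of $kn_0$, and give the learner the target budget of Theorem 3. Then (a) forces $N_1\gtrsim nn_0\log K$. The same instance shows that Theorem 1 is tight, because its task-specific function is a single scalar that $O(1)$ target examples suffice to fit.

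The product law bounds the possible saving, but a given class may allow none. One nonlinear task-specific function already removes the saving of Theorem 4(a).

**Proposition 1.** Let $X\sim N(0,I_d)$, $\Phi=\{\langle w,\cdot\rangle:\|w\|=1\}$, and $\mathcal F=\{s\}$. Here $s(z)=\operatorname{sign}(|z|-z_0)$ and $z_0$ is the median of $|N(0,1)|$. Under the zero-one loss, a $(1/100,1/100)$-estimator of the transfer risk for all label laws needs $n+n_0>d/4$.

This class has VC dimension $O(d)$, so $O(d)$ examples also suffice for training.

## 4 Discussion

With independently collected corpora, estimating the task distance saves at most a factor of order $n_0\log K$ in source data over training. A sound estimator of the transfer risk saves at most a factor $\mathrm{poly}(n_0,K)$ in time. Neither factor grows with the model. Linear representations attain the largest possible saving in data. Larger savings require something outside these assumptions, and annotating a small common set of inputs for all tasks is one way to obtain them.

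**Limitations and Future Work.** Theorems 1 and 2 are not computationally efficient. Theorem 3 is efficient, but its predictor need not lie in $\mathcal F\circ\Phi$. It also needs soundness on synthetic labels, so it does not rule out fast heuristics that work only on natural data. We do not know the optimal number of calls to the score. It would also be useful to locate wide neural networks between the extremes of Theorem 4(a) and Proposition 1.

## A Omitted Proofs

Logarithms are natural, and all scores and label models are measurable. The letters $c,C$ denote positive absolute constants.

### A.1 Proofs of Theorems 1 and 2

Both theorems rest on one lemma. Enough repetitions of one argument of a score determine its behavior under every label law of the other argument.

**Lemma 1 (Simultaneous simulation).** Let $x=(x_1,\dots,x_q)$ have a fixed law. Let $A(U,x,y)$ be real-valued, where $y\in\mathcal Y^q$ and $U$ is independent of $(x,y)$. Let $U_1,\dots,U_J$ be independent copies of $U$, with $J\ge50(q\log K+\log(20/\delta))$. With probability at least $1-\delta$, for every conditional law of $y$ given $x$ and every $s\in\mathbb R$,
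$$\Big|\frac1J\sum_{j=1}^J\mathbb P_{x,y}\big(A(U_j,x,y)\le s\big)-\mathbb P_{U,x,y}\big(A(U,x,y)\le s\big)\Big|\le\frac15 .$$

*Proof.* Define
$$\Delta(x)=\max_{y\in\mathcal Y^q}\ \sup_s\Big|\frac1J\sum_j\mathbf 1\{A(U_j,x,y)\le s\}-\mathbb P_U\big(A(U,x,y)\le s\big)\Big|.$$
An empirical distribution function based on $J$ samples has uniform error above $u$ with probability at most $2e^{-2Ju^2}$ (Massart, 1990). Hence, for each fixed $x$,
$$\mathbb P(\Delta(x)>1/10)\le2K^qe^{-J/50}\le\delta/10 .$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the set $\{x:\Delta(x)>1/10\}$ has measure at most $1/10$. On this event $\mathbb E_x\Delta(x)\le1/5$. The left side of the claim is at most $\mathbb E_x\Delta(x)$ for every label law. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $U=S$ and $(x,y)=S_0$. For each $\mathcal D_0\in\mathcal T$, let $\mu(\mathcal D_0)$ be the lower median of $\mathsf A(U_j,S_0)$, where $j$ is uniform on $[J]$ and $S_0\sim\mathcal D_0^{n_0}$. This is determined by the pilot samples and the known distribution $\mathcal D_0$.

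Suppose $\mathsf A$ estimates the distance. On the event of Lemma 1, the simulated distribution function is at most $3/10$ below $\mathrm{dist}_0-\varepsilon$ and at least $7/10$ at $\mathrm{dist}_\gamma+\varepsilon$. Thus
$$\mathrm{dist}_0-\varepsilon\le\mu(\mathcal D_0)\le\mathrm{dist}_\gamma+\varepsilon\qquad\text{for all }\mathcal D_0\in\mathcal T.$$
Output any $\hat\phi$ satisfying $\mathcal L_0^\star(\hat\phi)-\mathrm{opt}\le\mu(\mathcal D_0)+\varepsilon$ for all $\mathcal D_0\in\mathcal T$. By the left inequality, every member of $\Phi_0$ qualifies, so such a $\hat\phi$ exists. The right inequality gives the claim. For an estimator of the transfer risk, first subtract the known number $\mathrm{opt}$ from $\mu(\mathcal D_0)$. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $U$ equal to the target sample and the seed, and $(x,y)$ equal to the two pilot samples, so that $q=2n$. For each pair in $\mathcal S$, declare as winner a member whose simulated selection probability is at least $1/2$. If one member's distance exceeds the other's by more than $\varepsilon$, its simulated probability is at most $3/10$. So each winner's distance is at most the loser's plus $\varepsilon$.

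Output a member $s$ with the most wins, as in Ajtai et al. (2009). If $s'$ beats $s$, then some member beaten by $s$ beats $s'$, since otherwise $s'$ would have more wins. Thus $s$ reaches every member in at most two wins. ∎

### A.2 Proofs of Theorem 3 and Its Corollaries

We analyze the iteration for a general alarm.

**Lemma 2 (Tilting).** Call some label models *bad*. Suppose that for each bad $h$, the function $W_h(S,z)\in\{1,2\}$ equals $2$ with probability at least $4/5$ when $z\sim\mathcal D_0^m$, and with probability at most $1/5$ when $z\sim(P\times h)^m$. Then, with probability at least $19/20$, one of $h_0,\dots,h_N$ is not bad.

*Proof.* Let $H(h)=-\mathbb E_{\mathcal D_0}\log h(Y|X)\ge0$. We have $H(h_0)=\log K$. Each update changes probabilities by a factor of at most $2$, so $H(h_t)\le\log K+t\log2$.

Condition on the past, and suppose $h=h_t$ is bad. For $0\le i\le m$, define
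$$M_i=\mathbb E\big[W_h(S,z_{\le i},\tilde z_{>i})\,\big|\,S,z\big],$$
where $\tilde z_j=(x_j,\tilde y_j)$ and the labels $\tilde y_j\sim h(\cdot|x_j)$ are independent.

Fix the slot $i$. The function $h_{t+1}$ does not involve $z_i$, so $z_i$ is a fresh test example for it. Therefore
$$\mathbb E\big[H(h)-H(h_{t+1})\,\big|\,i\big]=\mathbb E\log\widehat M(x_i,y_i)-\mathbb E\log\sum_yh(y|x_i)\widehat M(x_i,y).\tag{3}$$

Given $(S,z)$, the sum in the last term has mean $M_{i-1}$. By Jensen's inequality, its expected logarithm is at most $\log M_{i-1}$.

Given $(S,z)$, the variable $\widehat M(x_i,y_i)\in[1,2]$ has mean $M_i$ and variance at most $1/(4m)$. For $u,M\in[1,2]$,
$$\log u\ge\log M+\frac{u-M}{M}-\frac{(u-M)^2}{2}.$$
So its expected logarithm is at least $\log M_i-1/(8m)$.

Averaging (3) over $i$ and telescoping gives
$$\mathbb E\big[H(h)-H(h_{t+1})\big]\ge\frac1m\Big(\mathbb E\log M_m-\mathbb E\log M_0-\frac18\Big).$$
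Here $M_m=W_h(S,z)$, so $\mathbb E\log M_m\ge\frac45\log2$. Also $\mathbb E\log M_0\le\log\mathbb EM_0\le\log\frac65$. Since $\frac45\log2-\log\frac65-\frac18>\frac15$, the expected decrease is at least $1/(5m)$.

Let $\tau$ be the first index at which $h_\tau$ is not bad. Summing the expected decreases over $t<\min\{\tau,N\}$ and using $H\ge0$ gives $\mathbb E\min\{\tau,N\}\le5m\log K$. Markov's inequality yields $\mathbb P(\tau\ge N)\le1/20$. ∎

*Proof of Theorem 3.* Call $h$ bad if $\mathcal L_0(g_h)>v+3\varepsilon$. By Hoeffding's inequality, the average in (1) deviates from its mean by more than $\varepsilon$ in a given direction with probability at most $e^{-2m\varepsilon^2}<1/10$.

- Under $P\times h$, the mean is $B(h)$. An alarm requires either such a deviation or $\mathsf A<B(h)-\varepsilon$, so it has probability at most $1/5$.
- Under $\mathcal D_0$ with $h$ bad, the average exceeds $v+2\varepsilon$ and $\mathsf A\le v$ with probability at least $4/5$. An alarm then occurs.

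Lemma 2 therefore applies. By Hoeffding's inequality and a union bound, all $N+1$ holdout losses are accurate to $\varepsilon/2$ with probability at least $19/20$. This proves the risk bound.

The sample counts follow from $N=O(m\log K)$. To count calls, store each round's samples and the values of $h_t$ at that round's inputs. For a new $x$, passing from $h_t(\cdot|x)$ to $h_{t+1}(\cdot|x)$ takes $Km$ calls. Evaluating all iterates at $x$ thus takes $NKm$ calls. Training does this for $O(Nm)$ inputs. ∎

*Proof of Corollary 1.* (a) Since $R_0$ is at least the Bayes risk, the estimator is $\varepsilon$-sound. Apply Theorem 3 with $v=R_\gamma+\varepsilon$.

(b) Let $p$ be the marginal law of the target label, and let $\beta(p)=\mathbb E_{Y\sim p}\ell(a(p),Y)$ be the risk of the best constant prediction. Form $S^\circ$ by replacing every label in $S$ with one fixed label.

For these modified sources every representation is optimal, because $\mathcal F$ contains the constants. Every $\phi$ has $\mathcal L_0^\star(\phi)\le\beta(p)$, with equality for a constant $\phi$. The modified sources therefore have $\mathrm{dist}_0=\mathrm{dist}_\gamma=\beta(p)-\mathrm{opt}$.

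The function $\beta$ is a minimum of linear functions with coefficients in $[0,1]$, so it is $1$-Lipschitz in $\ell_1$. The empirical label law $\hat p$ of $CK/\varepsilon^2$ examples thus gives $|\beta(\hat p)-\beta(p)|\le\varepsilon$ with probability at least $29/30$. Reduce the failure probability of $\mathsf A$ to $1/30$ by taking the median of a constant number of independent runs. Then
$$\beta(\hat p)+\mathsf A(S,S_0)-\mathsf A(S^\circ,S_0)$$
is a $(3\varepsilon,\gamma)$-estimator of the transfer risk. Apply (a). ∎

*Proof of Corollary 2.* Let $f$ and $\mu$ be the conditional means of the label under $\mathcal D_0$ and under $h$, and let $g=\operatorname{sign}\mu$. We use random relabeling, as in Kalai & Kanade (2009). Replace each $y_j$ by a random sign $y_j'$ with mean $(y_j-\mu(x_j))/2$, keeping the coins in $S$. Raise the alarm if the refuter accepts the relabeled sample or if $-\frac1m\sum_jy_j'g(x_j)>\varepsilon$.

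Under $P\times h$, the new labels are independent uniform signs. The alarm has probability at most $1/10+e^{-m\varepsilon^2/2}\le1/5$.

Call $h$ bad if some $c\in\mathcal C$ has error smaller than that of $g$ by more than $4\varepsilon$. Since $\langle\mu,c-g\rangle\le0$ in $L^2(P)$,
$$\mathbb E[Y'c(X)]-\mathbb E[Y'g(X)]=\tfrac12\langle f-\mu,c-g\rangle\ge\tfrac12\langle f,c-g\rangle>4\varepsilon .$$
So either $\mathbb E[Y'c(X)]$ or $-\mathbb E[Y'g(X)]$ exceeds $2\varepsilon$, and the alarm has probability at least $9/10$. Lemma 2 and the holdout step give the learner. Optimality is shown at the end of Appendix A.4. ∎

### A.3 Proof of Theorem 4

In both models $\|\theta_t\|\le1$. A representation corresponds to an orthogonal projection $\Pi$ of rank at most $r$, with
$$4\mathcal L_t^\star=1-\|\Pi\theta_t\|^2,\qquad 4\,\mathrm{opt}=1-G_{00}.$$

**Lemma 3 (The Gram matrix suffices).** We have $R_0\le\widetilde R\le R_\gamma$. If $G$ is replaced by a symmetric matrix whose entries differ by at most $\zeta\le1$, then $\widetilde R$ changes by at most $C\zeta/\gamma^2$, uniformly in $\omega$, $r$, and $T$.

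*Proof.* Let $V$ be the operator with columns $\sqrt{\omega_t}\theta_t$, and let $M=VV^*$. Then $\Gamma=V^*V$ and $b=V^*\theta_0$. The singular value decomposition gives
$$b^\top\xi_\lambda(\Gamma)b=\langle\theta_0,\psi_\lambda(M)\theta_0\rangle .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, padded with zeros, with eigenvectors $u_i$. Thus $\lambda=\lambda_{r+1}$. Minimizing the source risk means maximizing $\operatorname{tr}(\Pi M)$, whose maximum is $\sum_{i\le r}\lambda_i$.

For the first inequality, note that
$$\operatorname{tr}(\Pi M)\le r\lambda+\sum_i(\lambda_i-\lambda)_+\|\Pi u_i\|^2 .$$
Every maximizer therefore fixes each $u_i$ with $\lambda_i>\lambda$. Hence $\Pi\succeq\psi_\lambda(M)$, and $R_0\le\widetilde R$.

For the second inequality, let $E$ be the span of the first $\min\{r+1,\operatorname{rank}M\}$ eigenvectors. Write $E=E_1\oplus E_2$, where $E_1$ corresponds to the eigenvalues that are at least $\lambda+\gamma$. If $E_2=\{0\}$, then $\operatorname{rank}M\le r$, and we take $\Pi=\Pi_E$. Otherwise choose a unit vector $u\in E_2$ whose span contains $\Pi_{E_2}\theta_0$, and take $\Pi=\Pi_E-u\otimes u$. In either case $\Pi$ has rank at most $r$, and
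$$\operatorname{tr}(\Pi M)\ge\sum_{i\le r}\lambda_i-\gamma,\qquad \|\Pi\theta_0\|^2=\|\Pi_{E_1}\theta_0\|^2\le\langle\theta_0,\psi_\lambda(M)\theta_0\rangle .$$
So this representation lies in $\Phi_\gamma$, and $\widetilde R\le R_\gamma$.

For stability, the weights sum to one, so $\|\hat\Gamma-\Gamma\|_F\le\zeta$, $\|\hat b-b\|\le\zeta$, and $\|b\|\le1$. Weyl's inequality gives $|\hat\lambda-\lambda|\le\zeta$. For $\lambda\ge0$, the function $\xi_\lambda(x)$ is bounded by $2/\gamma$ and is $8/\gamma^2$-Lipschitz in each of $x$ and $\lambda$.

An $L$-Lipschitz function $\xi$ is also $L$-Lipschitz on symmetric matrices in Frobenius norm. Indeed, for eigenpairs $(\alpha_i,v_i)$ of $A$ and $(\alpha_j',v_j')$ of $A'$,
$$\|\xi(A)-\xi(A')\|_F^2=\sum_{i,j}\big(\xi(\alpha_i)-\xi(\alpha'_j)\big)^2\langle v_i,v_j'\rangle^2 .$$
Combining these bounds proves the lemma. ∎

It remains to estimate the required entries of $G$ to accuracy $c\eta$. Let $\bar Z$ and $\bar Z'$ be independent averages of $q$ and $q'$ i.i.d. vectors with second-moment matrices $\Sigma,\Sigma'\preceq I$. Their inner product is unbiased for the inner product of the means. Expanding around the means gives
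$$\operatorname{Var}\langle\bar Z,\bar Z'\rangle\le\frac1q+\frac1{q'}+\frac{\operatorname{tr}(\Sigma\Sigma')}{qq'}.\tag{4}$$

For (a), take $Z=YX$, so that $\Sigma=I_d$. Split each task's sample into $O(\Lambda)$ pairs of blocks. Estimate $G_{st}$ by the median, over the pairs, of the inner product between the first block mean of task $s$ and the second block mean of task $t$. Do this for $s\le t$ and extend symmetrically.

By (4) and Chebyshev's inequality, each inner product is accurate to $c\eta$ with probability at least $3/4$. The median then fails with probability at most $1/(10(T+1)^2)$. Only $G_{00}$ requires the condition on $n_0^2$, and $\widetilde R$ does not involve $G_{00}$.

For (b), we have $G_{st}=\mathbb E[Y_sY_t']$, where $Y$ and $Y'$ are the two annotations. Apply Hoeffding's inequality and a union bound. ∎

### A.4 Proof of Theorem 5

We use a sequence tagging problem. An input is a sentence $x\in[d]^k$, a label lies in $\{\pm1\}^k$, and
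$$\ell(\hat y,y)=\frac1{4k}\sum_{j=1}^k(\hat y_j-y_j)^2 .$$
A target sentence consists of $k$ independent uniform words. There is one source, whose sentences repeat a single uniform word $k$ times.

For either task and any label law, put
$$Z=\frac{\sqrt d}{k}\sum_jY_je_{X_j},\qquad\theta=\mathbb EZ,\qquad\Sigma=\mathbb EZZ^\top .$$
Jensen's inequality gives $\Sigma\preceq I$. For the target, separating equal and distinct positions gives $\Sigma_0=I/k+O$ with $|O_{uv}|\le1/d$. Hence
$$\operatorname{tr}\Sigma_0\le d/k+1,\qquad\operatorname{tr}\Sigma_0^2\le2d/k^2+2.\tag{5}$$

**Estimator for (a).** Let $\Phi$ consist of the maps $x\mapsto(w_{x_1},\dots,w_{x_k})$ with $w\in\mathbb R^d$. Let $\mathcal F$ consist of multiplications by a scalar. Then $4\mathcal L_t^\star=1-\|\Pi_w\theta_t\|^2$, where $\Pi_w$ projects onto the span of $w$. So Lemma 3 applies with $T=r=1$.

Take $d=\lfloor c\,nn_0k\rfloor$, which is at most $cn^2$. By (4) and (5), the entries $G_{01}$ and $G_{11}$ have unbiased estimates with variances at most
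$$\frac Cn_0+\frac{d}{knn_0}\qquad\text{and}\qquad\frac Cn+\frac{Cd}{n^2},$$
where the first term of the first bound is $C/n_0$. For $c$ small and $n_0$ large, Chebyshev's inequality and Lemma 3 give the estimator.

**Estimator for (b).** Let $\Phi$ contain only the identity, and let $\mathcal F$ consist of the maps $x\mapsto(w_{x_1},\dots,w_{x_k})$. Then $R_0=R_\gamma=(1-\|\theta_0\|^2)/4$. Take $d=\lfloor c\,n_0^2k^2\rfloor$. The inner product of the means of $Z$ over two halves of the target sample estimates $\|\theta_0\|^2$. By (4) and (5), its variance is at most $C/n_0+Cd/(kn_0)^2$, which suffices.

**Lower bound for learning.** Draw a table $\sigma\in\{\pm1\}^d$ uniformly, and label target sentences by $Y_j=\sigma_{X_j}$. In (a), label the source by the same table. In (b), give the source constant labels. In both cases $R_\gamma\le\gamma$.

The learner must therefore achieve risk below $1/10$ with probability at least $9/10$. Clipping its predictions to $[-1,1]$ does not increase the risk and bounds it by $1$. After clipping, its expected risk is at most $1/5$.

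The data reveal at most $N_1+kN_0$ entries of $\sigma$ in (a), and at most $kN_0$ entries in (b). On an unrevealed word, the expected normalized squared loss is at least $1/4$. If at most $d/10$ entries are revealed, the expected risk is at least $9/40>1/5$. So the relevant count exceeds $d/10$, which proves both claims. ∎

**Optimality in Corollary 2.** Take $k=1$, $\varepsilon=1/100$, and $\mathcal C=\{\pm1\}^{[d]}$. Correlation at least $\varepsilon$ implies $\|\theta_0\|^2\ge\varepsilon^2$, whereas uniform labels give $\theta_0=0$. By (4), $m=O(\sqrt d)$ examples suffice for refutation. By the argument above, learning needs $\Omega(d)=\Omega(m^2)$ examples. ∎

### A.5 Proof of Proposition 1

If all labels are independent uniform signs, then $R_0=1/2$. If the source and the target are both labeled by $s(\langle w,x\rangle)$, then $R_\gamma\le1/100$. Draw $w$ uniformly from the sphere. A valid estimator forces the total variation distance between the two laws of the $q=n+n_0$ examples to be at least $4/5$.

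For standard Gaussians $Z,Z'$ with correlation $t$, let $\kappa(t)=\mathbb E[s(Z)s(Z')]$. The function $s$ is even, has mean zero, and has unit norm, so its Hermite expansion gives $0\le\kappa(t)\le t^2$.

For independent uniform $w,w'$, the even moments of $\langle w,w'\rangle$ are at most those of $N(0,1/d)$. Hence, when $q<d/2$, the chi-squared divergence between the two laws satisfies
$$1+\chi^2=\mathbb E\big(1+\kappa(\langle w,w'\rangle)\big)^q\le\mathbb E\,e^{q\langle w,w'\rangle^2}\le(1-2q/d)^{-1/2}.$$
If $q\le d/4$, the total variation distance is at most $\frac12(\sqrt2-1)^{1/2}<4/5$, a contradiction. ∎
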